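\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{float}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{rmrk}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\sca}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{Robust classification using learned centers:\\ a threshold for recovering the Bayes rule}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies the classifier of Barlaud, Chambolle and Caillau, which fits scores and class centers together under a Huber loss of parameter $\delta$. We work with the population criterion and unrestricted scores. With fixed centers and $\delta>0$, the method then returns the Bayes rule, and we ask what remains of this property when the centers are learned. Our first result is a threshold: the Bayes rule can be recovered from the optimal scores, for every distribution, number of classes and penalty on the centers, if and only if $\delta\ge 1/2$. The decoder is explicit. For every $\delta>0$, a second decoder has at most twice the Bayes risk. Our second result concerns the nearest center rule of the original method. For $0<\delta\le1$, $k$ classes, a penalty $r$ per sample and a Bayes risk at most $R_0\le 1/2$, its worst risk is $\min\{1,R_0\min(k,1+R_0/r)\}$ up to absolute constants. The guarantees for the two decoders extend to the $\ell_1$ constrained estimator with bounded features, up to approximation and sampling errors.
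\end{abstract}

\section*{Introduction}

We consider classifiers that regress the data on one target vector per class, and assign a query to the closest target. Barlaud, Chambolle and Caillau \cite{BCC} proposed to make these targets, or centers, unknowns of a convex problem with a robust loss and a sparsity constraint. They observed better accuracy than with fixed centers, and the approach was later applied in metabolomics \cite{PDCR}. However, the centers of two classes that are hard to tell apart attract each other. It is therefore natural to ask whether moving the centers destroys information needed for classification and, if it does not, whether the closest center is a good way to read that information.

For fixed targets, such questions belong to the theory of multiclass consistency \cite{Zhang,TB}. Least squares scores can be decoded with an excess risk controlled by the square root of the excess loss \cite{CRR}. For a fixed code, the consistency of nearest codeword decoding depends on the geometry of the code \cite{JH}; see \cite{ZS,Kumoi} for recent results. The classical method with learned targets is optimal scoring \cite{HTB}, which uses a quadratic loss and keeps the targets apart by an orthonormality constraint. Its sparse version is analyzed in \cite{Gay}. Bing, Li and Wegkamp \cite{BLW} recover the discriminant rule from a penalized least squares fit by inverting a $k\times k$ matrix, and bound the excess risk for Gaussian classes. These results do not cover the criterion of \cite{BCC}. There the geometry of the centers depends on the distribution, no constraint keeps it nondegenerate, and the scores are nonlinear functions of the class probabilities. To our knowledge, the risk of this method has not been studied.

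We answer both questions for the population criterion with unrestricted scores, with no assumption on the distribution. The Bayes rule is always recoverable if the Huber parameter is at least $1/2$, and it can be lost for every smaller value. This threshold has no counterpart with fixed centers. The nearest center rule, on the other hand, can multiply the Bayes risk by a factor proportional to the number of classes, even for the value $\delta=1$ used in \cite{BCC}. For $\delta>0$ it is never worse than that, however weak the penalty on the centers. The proofs treat the optimality conditions as the equations of a nonlinear electrical network. The maximum principle and the conservation of currents that we use are standard for linear networks \cite{DS}.

Section~\ref{s1} describes the model. Section~\ref{s2} gives the two decoders, the threshold, and the consequences for the constrained estimator. Section~\ref{s3} is devoted to the nearest center rule, and Section~\ref{s4} compares the rules on an explicit dataset. The proofs are in the Appendix.

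\section{A population model with learned centers}\label{s1}

Let $X\in\R^{m\times d}$ be the data and $Y\in\{0,1\}^{m\times k}$ the matrix of labels, with $k\ge2$. The method of \cite{BCC} solves
\begin{equation}\label{sample}
\min_{W\in\R^{d\times k},\ \mu\in\R^{k\times k}} h_\delta(Y\mu-XW)+\frac\rho2\|I_k-\mu\|_F^2
\quad\text{s.t.}\quad \|W\|_1\le\eta .
\end{equation}
Here $h_\delta(t)=t^2/(2\delta)$ for $|t|\le\delta$ and $h_\delta(t)=|t|-\delta/2$ otherwise, $h_0(t)=|t|$, and $h_\delta$ is summed over the entries of a vector or matrix. The row $\mu_j$ is the center of class $j$. A query with score $t\in\R^k$ is classified by the \emph{nearest center rule}
\begin{equation}\label{nc}
j^*\in\arg\min_{j}\|\mu_j-t\|_1 .
\end{equation}

Let now $(x,y)$ be a random pair with $y\in\{1,\dots,k\}$, and let $p=p(x)$ be the row vector of the probabilities $p_b=\P(y=b\mid x)$. The risk of a classifier is its probability of error. The Bayes risk, and the Bayes risk of class $a$ against the rest, are
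\[
R^*=\E[1-\max_b p_b],\qquad R_a=\E\min(p_a,1-p_a).
\]
One has $R_a\le R^*$ and $\sum_aR_a\le2R^*$. We divide \eqref{sample} by $m$, set $r=\rho/m>0$, and allow any measurable score $u(x)\in\R^k$. This gives the criterion
\begin{equation}\label{pop}
\En(u,\mu)=\E\,h_\delta\big(\mu_y-u(x)\big)+\frac r2\|I_k-\mu\|_F^2 .
\end{equation}
For the empirical distribution, minimizing \eqref{pop} is the same as solving \eqref{sample} when the distinct rows of $X$ are linearly independent and $\eta$ is large enough.

The criterion is a sum over the columns of $\mu$. For fixed $\mu$, the optimal values of $u_l(x)$ form a nonempty closed subinterval of $[\min_b\mu_{bl},\max_b\mu_{bl}]$, whose endpoints are measurable in $x$. The partial minimum is finite and strongly convex in $\mu$. Hence a minimizer exists and its centers are unique. \emph{From now on, $(u,\mu)$ is any minimizer of \eqref{pop}.} Ties in the classification rules are broken in any measurable way.

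For $\delta>0$ we put
\[
\psi(t)=\max(-\delta,\min(\delta,t)),\qquad s=r\delta,\qquad \Lambda=2+\frac{4R^*}{s}.
\]
Since $\psi=\delta h_\delta'$, the minimizers are characterized by
\begin{align}
\sum_b p_b\,\psi(\mu_{bl}-u_l)&=0\quad\text{almost surely, for all } l,\label{O1}\\
\E\big[p_b\,\psi(\mu_{bl}-u_l)\big]&=s\,(I_k-\mu)_{bl}\quad\text{for all } b,l.\label{O2}
\end{align}

If the centers are instead frozen at the rows $e_1,\dots,e_k$ of $I_k$, then \eqref{O1} gives $p_l=\psi(u_l)/(\psi(u_l)+\psi(1-u_l))$, a nondecreasing function of $u_l\in[0,1]$. As $\|e_j-u\|_1=1+\|u\|_1-2u_j$, rule \eqref{nc} is then a Bayes rule for every $\delta>0$. Any loss of accuracy found below for $\delta>0$ is thus due to learning the centers.

\section{Decoding the scores}\label{s2}

\subsection{Exact decoding for $\delta\ge1/2$}

Each column of $\mu$ is a probability vector whose largest entry is on the diagonal (Lemma~\ref{basic}). For $\delta\ge1$, it follows that $\psi$ acts as the identity in \eqref{O1}--\eqref{O2}, so that
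\begin{equation}\label{lin}
u=p\mu,\qquad \mu=s(sI_k+L)^{-1},\qquad\text{where } L=\E[\diag(p)-p^\top p].
\end{equation}
The matrix $L$ is the Laplacian of the graph on the classes with weights $\E[p_ap_b]$, and $\mu$ is a forest matrix in the sense of \cite{CS}. In this quadratic case one recovers $p$ by a linear inversion, in the spirit of \cite{HTB,BLW}.

For $\delta<1$, formula \eqref{lin} fails in general. The off-diagonal entries of $\mu$ are still below $1/2$, however. So if $\delta\ge1/2$ and all scores are at most $1/2$, only the diagonal terms of \eqref{O1} can be truncated. For $t\in\R^k$, we denote by $\mu[t]$ the matrix $\mu$ in which each diagonal entry $\mu_{ll}$ is replaced with $\min(\mu_{ll},t_l+\delta)$. Equation \eqref{O1} then reads $p\,\mu[u]=u$, which leads to Algorithm~\ref{alg1}.

\begin{algorithm}[H]
\begin{algorithmic}[1]
\STATE \textbf{Input:} a score $t\in\R^k$, centers $\hat\mu$, $\delta$
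\IF{$\max_l t_l>1/2$}
\STATE $j^*\in\arg\max_l t_l$
\ELSE
\STATE $t:=\max(t,0)$
\STATE $q\in\arg\min\big\{\|q\,\hat\mu[t]-t\|_\infty:\ q\ge0,\ \sum_bq_b=1\big\}$
\STATE $j^*\in\arg\max_b q_b$
\ENDIF
\STATE \textbf{Output:} $j^*$
\end{algorithmic}
\caption{Decoding with a truncated diagonal. Step 6 is a linear program in $k+1$ variables.}
\label{alg1}
\end{algorithm}

The main point of the analysis is that $\mu[t]$ remains invertible, although its diagonal has been lowered (Lemma~\ref{inv}). We state the result for approximate minimizers.

\begin{theorem}\label{th1}
Let $\delta\ge1/2$ and $r>0$. For any distribution and any pair $(\hat u,\hat\mu)$ with $\En(\hat u,\hat\mu)\le\min\En+\eps$, the risk $R$ of Algorithm~\ref{alg1} applied to $(\hat u(x),\hat\mu)$ satisfies
\[
\boxed{R\le R^*+4\Lambda\sqrt{(2\delta+8/r)\,\eps}.}
\]
In particular, at a minimizer of \eqref{pop}, Algorithm~\ref{alg1} is a Bayes rule.
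\end{theorem}

\subsection{Loss of information and pairwise decoding for $\delta<1/2$}

The value $1/2$ cannot be lowered, whatever the decoder.

\begin{theorem}\label{th2}
For each $\delta\in(0,1/2)$ there are $k_0$, $r_0>0$ and $c_\delta>1$ with the following property. For all $k\ge k_0$ and $0<r\le r_0$, there is a distribution for which every classifier that depends on $x$ only through $u(x)$ has risk at least $c_\delta R^*$, and $R^*>0$. The classifier may depend on the distribution. One can take $c_\delta\to4/3$ as $\delta\to0$.
\end{theorem}

The loss is nevertheless bounded. To compare two classes, we use the hyperplane through the midpoint of their learned centers, with the normal $e_a-e_j$ that it would have for fixed centers.

\begin{algorithm}[H]
\begin{algorithmic}[1]
\STATE \textbf{Input:} a score $t\in\R^k$, centers $\hat\mu$
\STATE $D_{aj}:=\sca{t-\tfrac12(\hat\mu_a+\hat\mu_j)}{e_a-e_j}$ for all $a\ne j$
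\STATE \textbf{Output:} $j^*\in\arg\max_a\min_{j\ne a}D_{aj}$
\end{algorithmic}
\caption{Pairwise decoding, in $O(k^2)$ operations.}
\label{alg2}
\end{algorithm}

\begin{theorem}\label{th3}
Let $\delta>0$ and $r>0$. For any distribution and any pair $(\hat u,\hat\mu)$ with $\En(\hat u,\hat\mu)\le\min\En+\eps$, the risk of Algorithm~\ref{alg2} satisfies
\[
R\le 2R^*+2(\Lambda+1/\delta)\sqrt{(2\delta+8/r)\,\eps}.
\]
At a minimizer of \eqref{pop}, Algorithm~\ref{alg2} returns $a$ at almost every $x$ such that $p_a(x)>1/2$.
\end{theorem}

The factor $2$ is the same as in the bound of Cover and Hart \cite{CH} for the nearest neighbor rule. It does not depend on $k$, $r$ or $\delta$.

\subsection{The constrained formulation}

Let $\varphi(x)\in[-1,1]^d$ be a vector of features. Suppose that the rows of $X$ are the $\varphi(x_i)$, for an independent sample $(x_i,y_i)_{i\le m}$ from the distribution. The approximation error is
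\[
\mathcal A=\inf\{\En(\varphi W,\mu'):\ \|W\|_1\le\eta,\ \mu'\in\R^{k\times k}\}-\min\En .
\]

\begin{corollary}\label{cor}
Let $(\hat W,\hat\mu)$ solve \eqref{sample} with $\rho=rm$, and let $\hat u=\varphi\hat W$. The bounds of Theorem~\ref{th1} (if $\delta\ge1/2$) and Theorem~\ref{th3} (if $\delta>0$) hold for the expected risk, with
\[
\eps=\mathcal A+2k\Big(1+\frac1r+\eta\Big)\sqrt{\frac{2\log(2k+2d)}{m}} .
\]
Suppose moreover that $k$, $r$ and $\delta\ge1/2$ are fixed, and that the features are the first $d$ terms of a sequence whose span is dense in $L^1$ of the law of $x$. If $d,\eta\to\infty$ and $\eta^2\log(d)/m\to0$, then the expected risk of Algorithm~\ref{alg1} tends to $R^*$.
\end{corollary}

\section{The nearest center rule}\label{s3}

\subsection{Huber loss}

The learned centers need not be equidistant, so in view of \cite{JH} one does not expect \eqref{nc} to be a Bayes rule. The next result determines how far from it the rule can be.

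\begin{theorem}\label{th4}
Let $\delta>0$, $r>0$, and let $j^*$ be given by \eqref{nc} with $t=u(x)$.
\begin{enumerate}
\item[(i)] For every distribution and every class $a$,
\[
\P(y=a,\ j^*\ne a)\le(5+6T)R_a,\qquad\text{where } T=\tr(I_k-\mu)\le\min\Big(k-1,\frac{2R^*}{r}\Big).
\]
\item[(ii)] Assume $\delta\le1$ and $0<R_0\le1/2$, and let $K=\min(k,1+R_0/r)$. The supremum $\mathcal R$ of the risk of $j^*$, over the distributions with $k$ classes and $R^*\le R_0$, satisfies
\[
\boxed{\tfrac1{300}\min(1,KR_0)\le\mathcal R\le24\min(1,KR_0).}
\]
\end{enumerate}
\end{theorem}

By (i), the displacement $T$ of the centers controls the error in each class. By (ii), the loss reaches the order $k$ once $r\le R_0/k$ and $kR_0\le1$. Small values of $r$ are relevant in practice, since the choice $\rho=1$ of \cite{BCC} means $r=1/m$.

\subsection{$\ell_1$ loss}

For $\delta=0$ the centers can coincide, and no multiple of the Bayes risk bounds the error.

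\begin{proposition}\label{l1}
Let $\delta=0$. If $r>2R^*$, the nearest center rule has risk at most $2R^*$. On the other hand, for every $r\in(0,1]$ there is a distribution with two classes and $r=2R^*$ for which every classifier based on $u(x)$ has risk $1/2$.
\end{proposition}

Together, Theorems~\ref{th1} and~\ref{th2} and Proposition~\ref{l1} prove the announced threshold over the whole range $\delta\ge0$.

\section{A synthetic dataset}\label{s4}

We take $d=2$ and $k=203$, and each row of $X$ is either $(1,0)$ or $(0,1)$. At each of these two points we place $10\,000$ samples of a common class. At each point we add $101$ classes that occur nowhere else: one with $302$ samples, and $100$ with two samples each. Thus $m=21\,004$. We solve \eqref{sample} with $\rho=\delta=1$ and any $\eta\ge2$.

This is the distribution of Appendix~\ref{lower} with $n=100$ and no isolated class. The two optimal scores are probability vectors, so they satisfy the constraint. The common class is never predicted by \eqref{nc}, although it accounts for more than $95\%$ of the samples at both points. The entries of Table~\ref{tab} follow from the proofs, and no iterative solver is involved.

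\begin{table}[H]
\centering
\begin{tabular}{|l|l|c|}
\hline
\textbf{Centers} & \textbf{Rule} & \textbf{Training error}\\ \hline
Fixed & Nearest center & $1004/21004\approx4.8\%$\\ \hline
Learned & Nearest center & at least $20000/21004\approx95.2\%$\\ \hline
Learned & Algorithm~\ref{alg1} or~\ref{alg2} & $1004/21004\approx4.8\%$\\ \hline
\end{tabular}
\caption{Errors on the synthetic dataset. The last two rows use the same $W$ and $\mu$.}
\label{tab}
\end{table}

\section{Discussion}

The two decoders act after training, so the primal-dual scheme of \cite{BCC} and the features that it selects are unchanged. Our lower bounds are worst case statements for rich features. They do not conflict with the gains observed in \cite{BCC} under a sparsity constraint, where moving the centers can reduce the approximation error.

Two questions remain open. For $0<\delta<1/2$ we have not determined the best factor that a decoder can guarantee. It is larger than $1$, at most $2$, and at least $4/3-o(1)$ as $\delta\to0$. Moreover, although the factors $1$ and $2$ hold for every $r$, the remainder terms deteriorate as $r\to0$. Corollary~\ref{cor} therefore gives no information when $\rho$ stays fixed and $m\to\infty$.

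\section{Conclusion}

For the population criterion with unrestricted scores, learning the centers always preserves the Bayes rule exactly when $\delta\ge1/2$, and costs at most a factor $2$ for smaller positive $\delta$. These guarantees require a change of decision rule, since the nearest center can cost a factor of order $k$.

\appendix

\section{Structure of the centers}\label{A}

In Appendices~\ref{A}--\ref{D} we assume $\delta>0$. Statements that depend on $x$ hold almost surely. We write
\[
\Psi_{bl}=\psi(\mu_{bl}-u_l),\qquad f_{bl}=p_b\Psi_{bl},
\]
and $\Psi_b$ for the $b$-th row of $\Psi$. One may think of $f_{bl}(x)$ as the current from class $b$ to the point $x$ when the source is class $l$. By \eqref{O1},
\begin{equation}\label{cur}
f_{al}=p_a\sum_bp_b(\Psi_{al}-\Psi_{bl}),\qquad |f_{al}|\le\delta\min(p_a,1-p_a).
\end{equation}
Since $(1-p_a)/p_a\le2-2p_a$ for $p_a>1/2$, the residual of a majority class is never truncated:
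\begin{equation}\label{maj}
p_a>\tfrac12\quad\Longrightarrow\quad \|\Psi_a\|_\infty\le\delta-\delta(2p_a-1)\quad\text{and}\quad \Psi_a=\mu_a-u .
\end{equation}

\begin{lemma}\label{basic}
Let $v$ be the $l$-th column of $\mu$.
\begin{enumerate}
\item[(i)] $v$ is a probability vector, $v_l$ is its largest entry, $f_{ll}\ge0$, and $1-v_l\le R_l/r$.
\item[(ii)] $v_b\le1/2-1/\Lambda$ for all $b\ne l$.
\item[(iii)] $\E|f_{al}|\le2s(1-v_l)$ for all $a$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Summing \eqref{O2} over $b$ and using \eqref{O1} gives $\sum_bv_b=1$. Recall that $\min v\le u_l\le\max v$. If $v_b$ is minimal, then $f_{bl}\le0$, and \eqref{O2} gives $v_b\ge0$. If $v_b$ is maximal, then $f_{bl}\ge0$, and \eqref{O2} gives $0<v_b\le(I_k)_{bl}$, so $b=l$. Finally $s(1-v_l)=\E f_{ll}\le\delta R_l$ by \eqref{cur}.

(ii) Let $w=v_b$ be the largest entry with $b\ne l$. Then $\Psi_{cl}\le\Psi_{bl}$ for all $c\ne l$, and $\Psi_{ll}-\Psi_{bl}\le v_l-w\le1-2w$. By \eqref{O2} and \eqref{cur},
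\[
sw=-\E f_{bl}\le\E[p_bp_l](1-2w)\le R^*(1-2w).
\]
Hence $w\le R^*/(s+2R^*)=1/2-1/\Lambda$.

(iii) For $a=l$ we have $\E|f_{ll}|=s(1-v_l)$. Let $a\ne l$ and $U=\{b:v_b\ge v_a\}$, a set containing $a$ and $l$. If $u_l\le v_a$, all the $f_{bl}$ with $b\in U$ are nonnegative. If $u_l>v_a$, then $f_{al}\le0$ and $\sum_{b\in U}f_{bl}=-\sum_{b\notin U}f_{bl}\ge0$. In both cases $f_{al}^+\le\sum_{b\in U}f_{bl}$. By \eqref{O2}, $\E f_{al}^+\le s(1-v_l-v_a)$. Therefore $\E|f_{al}|=2\E f_{al}^++sv_a\le2s(1-v_l)$.
\end{proof}

\begin{lemma}\label{two}
For $a\ne j$, let $\Delta_{aj}=\sca{\mu_a-\mu_j}{e_a-e_j}$. Then $\Delta_{aj}\ge s/(s+R_a)\ge2/\Lambda$. Moreover, where $p_a>1/2$,
\[
\sca{\mu_a-u}{e_a-e_j}\le(1-p_a)\Delta_{aj}.
\]
\end{lemma}

\begin{proof}
Put $g_b=\mu_{ba}-\mu_{bj}$ and $\gamma=u_a-u_j$, so that $\Delta_{aj}=g_a-g_j$. As $\psi$ is nondecreasing and $1$-Lipschitz, we can write $\Psi_{ba}-\Psi_{bj}=\sigma_b(g_b-\gamma)$ with $\sigma_b=\sigma_b(x)\in[0,1]$, taking $\sigma_b=1$ if $g_b=\gamma$. Let $S=\sum_bp_b\sigma_b$. By \eqref{O1}, $S\gamma=\sum_bp_b\sigma_bg_b$. Subtracting the equations \eqref{O2} for the columns $a$ and $j$, we get
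\begin{equation}\label{net}
sg_b+\sum_{c\ne b}\omega_{bc}(g_b-g_c)=s(e_a-e_j)_b,\qquad
\omega_{bc}=\E\Big[\frac{p_b\sigma_b\,p_c\sigma_c}{S}\Big]\ge0,
\end{equation}
where the quotient is $0$ if $S=0$. In particular $g\ne0$. Since $\sum_bg_b=0$, the maximum of $g$ is positive, and \eqref{net} shows that it is attained at $a$. Likewise the minimum is negative and attained at $j$.

The function $(\alpha,\beta)\mapsto\alpha\beta/(\alpha+\beta)$ is nondecreasing in each variable on $[0,\infty)^2$. Hence $\sum_{c\ne a}\omega_{ac}\le\E[p_a(1-p_a)]\le R_a$, and \eqref{net} with $b=a$ gives $s\le(s+R_a)\Delta_{aj}$.

If $p_a>1/2$, then $\sigma_a=1$ by \eqref{maj}, and $p_a\le S\le1$. Thus
\[
g_a-\gamma=\sum_{b\ne a}\frac{p_b\sigma_b}{S}(g_a-g_b)\le\Big(1-\frac{p_a}{S}\Big)\Delta_{aj}\le(1-p_a)\Delta_{aj}.\qedhere
\]
\end{proof}

\begin{lemma}\label{inv}
Let $\delta\ge1/2$ and $t\in[0,\infty)^k$. Then $\mu[t]$ is invertible, and $\|z\|_\infty\le\Lambda\|z\,\mu[t]\|_\infty$ for every row vector $z$.
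\end{lemma}

\begin{proof}
We multiply by the matrix that would invert $\mu$ in the quadratic case. Let $A=(sI_k+L)\mu[t]$, with $L$ as in \eqref{lin}. We claim that
\begin{equation}\label{dom}
A_{ll}-\sum_{b\ne l}|A_{bl}|\ge s/2\qquad\text{for all } l.
\end{equation}
Let $v$ and $\tilde v$ be the $l$-th columns of $\mu$ and $\mu[t]$, and let $\bar v(x)=\sum_bp_b\tilde v_b$. Then $(L\tilde v)_b=\E[p_b(\tilde v_b-\bar v)]$.

If $v_l\le1/2$, then $\tilde v=v$, and $u_l$ and all the $v_b$ lie in $[0,1/2]$. No term is truncated in this column, so $u_l=\bar v$. By \eqref{O2}, the $l$-th column of $A$ is that of $sI_k$, and \eqref{dom} holds.

Assume now $v_l>1/2$, so that $\tilde v_l\ge1/2$. For $b\ne l$, the inequality $v_b+v_l\le1$ reads
\begin{equation}\label{half}
\tfrac12-v_b\ge\tfrac12(v_l-v_b).
\end{equation}
For such $b$ we have $v_b-u_l\le\delta$, so $f_{bl}=-p_b\min(u_l-v_b,\delta)$. By \eqref{O2}, $A_{bl}=\E\,\chi_b$, where
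\[
\chi_b=p_b(v_b-\bar v)-f_{bl}=p_b\min(u_l-\bar v,\ v_b+\delta-\bar v).
\]
We show that
\begin{equation}\label{chi}
\sum_{b\ne l}\chi_b^+\le\tfrac12f_{ll}
\end{equation}
by distinguishing three cases.
\begin{itemize}
\item If $u_l\le\bar v$, every $\chi_b$ is nonpositive, while $f_{ll}\ge0$.
\item If $u_l>\bar v$ and $\bar v\le1/2$, every $\chi_b$ is nonnegative. By \eqref{O1}, their sum is $f_{ll}-p_l(\tilde v_l-\bar v)$. By \eqref{half} and \eqref{cur},
\[
p_l(\tilde v_l-\bar v)=p_l\sum_{b\ne l}p_b(\tilde v_l-v_b)\ge\tfrac12p_l\sum_{b\ne l}p_b(v_l-v_b)\ge\tfrac12f_{ll}.
\]
\item If $u_l>\bar v>1/2$, then $f_{bl}\le0$ for all $b\ne l$, so $\sum_{b\ne l}|f_{bl}|=f_{ll}$. By \eqref{half} and $u_l\le v_l$, we have $p_b(\bar v-v_b)\ge\frac12p_b(u_l-v_b)\ge\frac12|f_{bl}|$. Hence $\chi_b\le\frac12|f_{bl}|$.
\end{itemize}
This proves \eqref{chi}. Taking expectations gives $2\sum_{b\ne l}A_{bl}^+\le s(1-v_l)$. The columns of $L$ sum to zero, so $\sum_bA_{bl}=s(1-v_l+\tilde v_l)$. Therefore
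\[
A_{ll}-\sum_{b\ne l}|A_{bl}|=\sum_bA_{bl}-2\sum_{b\ne l}A_{bl}^+\ge s\tilde v_l\ge s/2,
\]
which is \eqref{dom}.

By the triangle inequality, \eqref{dom} gives $\|Aw\|_1\ge(s/2)\|w\|_1$ for all column vectors $w$. Thus $A$ and $\mu[t]$ are invertible, and $\mu[t]^{-1}=A^{-1}(sI_k+L)$. The $l$-th column of $sI_k+L$ has $\ell_1$ norm $s+2\E[p_l(1-p_l)]\le s+2R^*$. So each column of $\mu[t]^{-1}$ has $\ell_1$ norm at most $(2/s)(s+2R^*)=\Lambda$, and the result follows.
\end{proof}

\section{Analysis of the decoders}\label{B}

\subsection{Approximate minimizers}

Let $\En(\hat u,\hat\mu)\le\min\En+\eps$, and set
\[
\hat\Psi_{bl}=\psi(\hat\mu_{bl}-\hat u_l),\qquad \xi=\|\hat\mu-\mu\|_F,\qquad
\zeta(x)^2=\sum_bp_b\|\hat\Psi_b-\Psi_b\|_2^2 .
\]
Since $h_\delta$ is convex with a $(1/\delta)$-Lipschitz derivative,
\[
h_\delta(t')\ge h_\delta(t)+h_\delta'(t)(t'-t)+\frac{(\psi(t')-\psi(t))^2}{2\delta}.
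\]
We apply this to each residual and expand the quadratic penalty. The linear terms cancel by \eqref{O1}--\eqref{O2}, which leaves
\begin{equation}\label{breg}
s\xi^2+\E\zeta^2\le2\delta\eps .
\end{equation}
By the Cauchy--Schwarz inequality,
\begin{equation}\label{cs}
\E\zeta+2\xi\le\sqrt{(1+4/s)\,2\delta\eps}=\sqrt{(2\delta+8/r)\,\eps}.
\end{equation}

\subsection{Proof of Theorem~\ref{th1}}

By \eqref{cs}, it is enough to prove that the output satisfies
\begin{equation}\label{goal}
\max_bp_b-p_{j^*}\le4\Lambda(\zeta+2\xi).
\end{equation}
Fix $x$ and consider the nonincreasing functions $\Phi_l(\tau)=\sum_bp_b\psi(\mu_{bl}-\tau)$. By \eqref{O1},
\[
|\Phi_l(\hat u_l)|\le\Big|\sum_bp_b(\hat\Psi_{bl}-\Psi_{bl})\Big|+\xi\le\zeta+\xi .
\]

Suppose first that the algorithm returns a class $l$ with $\hat u_l>1/2$. Let $w=\max_{b\ne l}\mu_{bl}$. No term of $\Phi_l(1/2)$ is truncated, and $\mu_{ll}\le1-w$. Hence
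\[
-(\zeta+\xi)\le\Phi_l(\hat u_l)\le\Phi_l(\tfrac12)=\sum_bp_b(\mu_{bl}-\tfrac12)\le(2p_l-1)(\tfrac12-w).
\]
Lemma~\ref{basic}(ii) gives $1-2p_l\le\Lambda(\zeta+\xi)$. As $\max_bp_b-p_l\le(1-2p_l)^+$, we obtain \eqref{goal}.

Otherwise $t=\max(\hat u,0)$ belongs to $[0,1/2]^k$. If $\hat u_l<0$, then $0\le\Phi_l(0)\le\Phi_l(\hat u_l)$. So $|\Phi_l(t_l)|\le\zeta+\xi$ for every $l$. By Lemma~\ref{basic} and $\delta\ge1/2$, we have $\psi(\mu_{bl}-t_l)=\mu[t]_{bl}-t_l$ for all $b,l$. Thus $\|p\,\mu[t]-t\|_\infty\le\zeta+\xi$. The entries of $\mu[t]$ and $\hat\mu[t]$ differ by at most $\xi$, and $p$ is feasible in Step~6. Therefore
\[
\|q\,\mu[t]-t\|_\infty\le\|q\,\hat\mu[t]-t\|_\infty+\xi\le\|p\,\hat\mu[t]-t\|_\infty+\xi\le\zeta+3\xi .
\]
Lemma~\ref{inv} gives $\|p-q\|_\infty\le2\Lambda(\zeta+2\xi)$. Since $j^*$ maximizes $q$, we have $\max_bp_b-p_{j^*}\le2\|p-q\|_\infty$, and \eqref{goal} follows.\qed

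\subsection{Proof of Theorem~\ref{th3}}

Fix $x$ with $p_a>1/2$. Let $D$ and $\hat D$ be the antisymmetric arrays computed by Algorithm~\ref{alg2} from $(u,\mu)$ and $(\hat u,\hat\mu)$. By Lemma~\ref{two},
\[
D_{aj}=\tfrac12\Delta_{aj}-\sca{\mu_a-u}{e_a-e_j}\ge(p_a-\tfrac12)\Delta_{aj}\ge(2p_a-1)/\Lambda\qquad(j\ne a).
\]
Assume that $2p_a-1>2(\Lambda+1/\delta)(\zeta+2\xi)$. Then $\|\hat\Psi_a-\Psi_a\|_2\le\sqrt2\,\zeta<\delta(2p_a-1)$. By \eqref{maj}, $\|\hat\Psi_a\|_\infty<\delta$, so $\hat\Psi_a=\hat\mu_a-\hat u$. When $\mu$ is replaced with $\hat\mu$, the quantity $\Delta_{aj}$ changes by at most $2\xi$. Hence
\[
|\hat D_{aj}-D_{aj}|\le\xi+2\zeta<(2p_a-1)/\Lambda .
\]
So $\hat D_{aj}>0>\hat D_{ja}$ for all $j\ne a$, and the algorithm returns $a$. With $\eps=0$, this is the last assertion of the theorem.

If the algorithm does not return the majority class $a$, the assumption fails. The conditional risk is then at most
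\[
1=2(1-p_a)+(2p_a-1)\le2(1-p_a)+2(\Lambda+1/\delta)(\zeta+2\xi).
\]
If it returns the majority class, or if there is none, the conditional risk is at most $2(1-\max_bp_b)$. We integrate and use \eqref{cs}.\qed

\subsection{Proof of Corollary~\ref{cor}}

Optimality in $\mu$ for \eqref{sample} gives $\rho(I_k-\hat\mu)=Y^\top Z$ for a matrix $Z$ with entries in $[-1,1]$. So each column of $\hat\mu$ has $\ell_1$ norm at most $1+1/r$. The loss of each column therefore belongs to the class of functions
\[
(x,y)\mapsto h_\delta\big(\sca{\theta}{(e_y,-\varphi(x))}\big),\qquad\|\theta\|_1\le B:=1+1/r+\eta .
\]
We use the following standard bound \cite[Lemmas 26.2, 26.9 and 26.11]{SB}. For a $1$-Lipschitz function of a linear form with $\|\theta\|_1\le B$ and inputs in $[-1,1]^{N}$, the expected supremum over $\theta$ of the population mean minus the empirical mean is at most $2B\sqrt{2\log(2N)/m}$.

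We apply it with $N=k+d$, sum over the $k$ columns, and compare the empirical criterion of $(\hat W,\hat\mu)$ with that of any fixed feasible pair. This shows that the expectation of $\En(\hat u,\hat\mu)-\min\En$ is at most the stated $\eps$. The first assertion follows by concavity of the square root. Under the density assumption, $\mathcal A\to0$, because $u$ is bounded and $h_\delta$ is $1$-Lipschitz. The second assertion follows.\qed

\section{Proof of Theorem~\ref{th2}}\label{C}

We build two points that have the same score and different Bayes classes. Since $\delta<1/2$, we can choose an irrational $\theta\in(0,1/2)$, and then $\lambda$ and $\nu$, such that
\[
\frac{\delta}{1-\theta}<\lambda<\frac12,\qquad 0<\nu<1-2\lambda .
\]
Let $N=k-2$ be large enough that $\nu/N\le\lambda-\delta/(1-\theta)$ and $2(1-\theta)/N\le\theta$. Put
\[
M=\frac{r\nu}{2\theta},\qquad \beta=\frac{s(\lambda+\nu/2)}{\psi\big((1-2\lambda-\nu)/2\big)} .
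\]
Both numbers are proportional to $r$, so $2\beta+2M\le1$ for $r\le r_0$. The distribution is as follows.
\begin{itemize}
\item A point $x_0$ has mass $2\beta$, with $p_1=p_2=1/2$.
\item For $i=1,2$, a point $x_i$ has mass $M$, with $p_i=\theta$ and $p_c=(1-\theta)/N$ for all $c\ge3$.
\item A point $x_3$ has the remaining mass, with $p_1=1$.
\end{itemize}
We claim that the first column $v$ of $\mu$ and an optimal first score are given by
\[
v=\Big(1-\lambda-\nu,\ \lambda,\ \frac\nu N,\dots,\frac\nu N\Big),\qquad
u_1(x_1)=u_1(x_2)=\frac\nu N+\frac{\delta\theta}{1-\theta},
\]
together with $u_1(x_0)=(v_1+v_2)/2$ and $u_1(x_3)=v_1$.

Equation \eqref{O1} is clear at $x_0$ and $x_3$. At $x_i$ for $i=1,2$, we have $v_i-u_1\ge\lambda-u_1\ge\delta$. So $\Psi_{i1}=\delta$, while $\Psi_{c1}=-\delta\theta/(1-\theta)$ for $c\ge3$, and \eqref{O1} holds. For the classes $1$, $2$ and $c\ge3$, the left-hand side of \eqref{O2} equals respectively
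\[
s(\lambda+\tfrac\nu2)+M\theta\delta=s(1-v_1),\qquad
-s(\lambda+\tfrac\nu2)+M\theta\delta=-sv_2,\qquad
-\frac{2M\theta\delta}{N}=-sv_c .
\]
This proves the claim.

At $x_1$ and $x_2$, equation \eqref{O1} has only one solution $u_l$, for each $l$. Indeed, on an interval of solutions, each monotone term $\psi(\mu_{bl}-\cdot)$ with $p_b>0$ would be constant, hence equal to $\pm\delta$. Some set of classes would then have probability exactly $1/2$, which is impossible as $\theta$ is irrational.

It follows that $u_1(x_1)=u_1(x_2)$ for every minimizer. The point $x_3$ contributes nothing to the criterion once $u$ is optimized. The rest of the distribution is invariant under exchanging both the classes $1,2$ and the points $x_1,x_2$. Since $\mu$ is unique, we get $u_2(x_1)=u_2(x_2)$, and also $\mu_{1c}=\mu_{2c}$ for $c\ge3$. For these columns, \eqref{O1} is then the same equation at $x_1$ and at $x_2$. Hence $u(x_1)=u(x_2)$.

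On $\{x_1,x_2\}$, the Bayes rule is correct on a mass $2M\theta$. A single prediction for both points is correct on a mass at most $\max(M\theta,2M(1-\theta)/N)=M\theta$. Since $R^*=\beta+2M(1-\theta)$, the theorem holds with
\[
c_\delta=1+\frac{M\theta}{\beta+2M(1-\theta)},
\]
which depends on neither $r$ nor $k$. As $\delta\to0$, take $\lambda=3\delta$, $\nu=1/2$ and $\theta\to1/2$. Then $\beta/r\to1/4$ and $M/r\to1/2$, so $c_\delta\to4/3$.\qed

\section{Proof of Theorem~\ref{th4}}\label{D}

\subsection{Upper bounds}

Lemma~\ref{basic}(i) gives $\mu_{ll}\ge1/k$ and $1-\mu_{ll}\le R_l/r$, hence the bound on $T$. The off-diagonal entries of $\mu$ sum to $T$, so $\|\mu_a-\mu_b\|_1\le2+T$. Let $F=\sum_l\E|f_{al}|$. By \eqref{cur} and by Lemma~\ref{basic}(iii) respectively,
\[
F\le(2+T)R_a\qquad\text{and}\qquad F\le2sT .
\]
If $j^*\ne a$, the triangle inequality and Lemma~\ref{two} give
\[
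2\|\mu_a-u\|_1\ge\|\mu_a-\mu_{j^*}\|_1\ge\Delta_{aj^*}\ge\frac{s}{s+R_a}.
\]
Where $p_a>1/2$, we have $p_a\|\mu_a-u\|_1=\sum_l|f_{al}|$ by \eqref{maj}. Therefore
\[
\P(y=a,\ j^*\ne a,\ p_a>\tfrac12)\le2F+\frac{2R_a}{s}F\le(4+6T)R_a .
\]
Adding $\P(y=a,\ p_a\le1/2)\le R_a$ proves (i). Summing over $a$, the risk is at most $(10+12T)R^*$. This is at most $24KR_0$ when $R^*\le R_0$, which gives the upper bound in (ii).

\subsection{Lower bound}\label{lower}

Let $\delta\le1$, so that $s\le r$. Fix an integer $n\ge1$ and a number $\alpha\ge2r$. The distribution has two points $x_+$ and $x_-$, and a class $a$ with mass $\alpha$ at each of them. Two disjoint sets $C_+$ and $C_-$ of $n+1$ other classes occur only at $x_+$ and $x_-$ respectively. In $C_\pm$, one class $j_\pm$ has mass $\pi_{j_\pm}=3\alpha/n+2r$, and the other $n$ classes have mass $\pi_b=2r$. The total mass of $C_+\cup C_-$ is
\[
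\beta=6\alpha/n+4(n+1)r .
\]
Any further classes are isolated: each is alone at a point of its own, and they share the mass $1-2\alpha-\beta$. Predicting $a$ at $x_\pm$ shows that $R^*\le\beta$.

Every pair $(x_\pm,b)$ of positive probability has probability at least $2r$. By Lemma~\ref{basic}(iii), such a pair satisfies $2r|\Psi_{bl}(x_\pm)|<2s$, that is, $|\Psi_{bl}(x_\pm)|<\delta$. The residuals at the isolated points vanish. So no residual is truncated and \eqref{lin} holds. In particular $\mu$ is symmetric, and $u^\pm=u(x_\pm)$ are probability vectors.

For $b\in C_\pm$, equation \eqref{O2} reads $\pi_b(\mu_b-u^\pm)=s(e_b-\mu_b)$. Thus
\begin{equation}\label{priv}
\mu_b-u^\pm=\frac{s}{\pi_b+s}(e_b-u^\pm),\qquad\text{and}\qquad
\|\mu_{j_\pm}-u^\pm\|_1\le\frac{2s}{3\alpha/n+2r+s}.
\end{equation}
Let $\kappa_b=\pi_b/(\pi_b+s)\ge2/3$ and $\kappa=\sum_{b\in C_\pm}\kappa_b\ge2n/3$. By \eqref{priv}, equation \eqref{O1} at $x_\pm$ becomes
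\[
(\alpha+s\kappa)\,u^\pm=\alpha\mu_a+s\sum_{b\in C_\pm}\kappa_be_b .
\]
Subtracting the two equations gives $\|u^+-u^-\|_1=2s\kappa/(\alpha+s\kappa)$. By symmetry, $\mu_a$ is at the same distance from $u^+$ and $u^-$. Hence
\begin{equation}\label{strict}
\|\mu_a-u^\pm\|_1\ge\frac{s\kappa}{\alpha+s\kappa}\ge\frac{2s}{3\alpha/n+2s}>\|\mu_{j_\pm}-u^\pm\|_1 .
\end{equation}
The class $a$ is predicted at neither point, so the risk is at least $2\alpha$.

It remains to choose the parameters. If $K<25$, any distribution with $R^*=R_0$ proves the lower bound. Otherwise take
\[
n=\lfloor K/25\rfloor\ge K/50,\qquad \alpha=\min(nR_0/12,\ 1/5).
\]
Then $k\ge2n+4$, so there is at least one isolated class. Also $r\le R_0/(K-1)\le R_0/(24n)$. It follows that $\alpha\ge R_0/12\ge2r$, that $\beta\le R_0/2+R_0/3\le R_0$, and that $2\alpha+\beta<1$. The distribution is thus well defined and has $R^*\le R_0$. Its risk is at least $2\alpha\ge\min(KR_0/300,\ 2/5)$.\qed

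\begin{rmrk}
The failure persists for the estimator \eqref{sample}. Take as features the indicators of the points, let $\eta$ be at least their number, and let $\rho=rm$. Then $\mathcal A=0$. By the proof of Corollary~\ref{cor} and by \eqref{breg}, $\hat\mu\to\mu$ and $\hat\Psi_a(x_\pm)\to\Psi_a(x_\pm)$ in probability. As $\|\Psi_a(x_\pm)\|_\infty<\delta$, we also have $\hat u(x_\pm)\to u^\pm$. So the strict inequality between the two distances in \eqref{strict} holds for the estimator with probability tending to one.
\end{rmrk}

\section{Proof of Proposition~\ref{l1}}

Let $G(\mu')=\min_{u'}\En(u',\mu')$. This function is $r$-strongly convex, and $G(I_k)=\sum_lR_l\le2R^*$. Hence
\[
2R^*\ge G(\mu)+\frac r2\|I_k-\mu\|_F^2\ge r\|I_k-\mu\|_F^2 .
\]
If $r>2R^*$, then $\mu$ is invertible, so its rows are distinct. Each $u_l(x)$ is a median of the $\mu_{bl}$ with weights $p_b$. Where $p_a>1/2$, this forces $u=\mu_a$, and \eqref{nc} returns $a$. Where no class has a majority, the conditional risk is at most $1\le2(1-\max_bp_b)$. The first assertion follows.

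For the second, put mass $r$ on a point with $p=(1/2,1/2)$, and mass $(1-r)/2$ on each of two points with $p=e_1$ and $p=e_2$. Then $R^*=r/2$. The first column of $\mu$ minimizes
\[
\frac r2|v_1-v_2|+\frac r2\big((1-v_1)^2+v_2^2\big).
\]
At $v=(1/2,1/2)$, the gradient of the second term is $\frac r2(-1,1)$, and $\frac r2(1,-1)$ is a subgradient of the first. So this point is the minimizer, and by symmetry all the entries of $\mu$ equal $1/2$. The score $u$ is then constant. Since the two classes have the same probability, any classifier based on it has risk $1/2$.\qed

\end{document}
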